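# Sharp Bounds on the Gain From Ramp Metering in the Primal Cell Transmission Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— The ramp metering problem of Gu et al. uses a Cell Transmission Model (CTM) with no capacity drop and with prescribed off-ramp flows. Both usual reasons for metering are thus absent, and we ask how much metering can still gain. We assume either that congestion never blocks an on-ramp of limited rate, or that every cell is one free-flow step long. Then, at every time, an unmetered freeway has discharged at least 1/2 of the vehicles that any control could have discharged, and at least 1−1/e of them if there are no off-ramps. Both factors are sharp. The bounds hold up to an explicit additive constant, which vanishes under the second assumption. Without off-ramps and under the first assumption, we also bound the loss of each individual freeway by a closed formula in its capacities. The formula is exact when the ramps have enough capacity. It then gives the least widening with which an unmetered freeway matches optimal metering for all demands, and below this widening the ratio of total delays is unbounded.**

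***Index Terms*— Cell transmission model, ramp metering, worst-case analysis, capacity augmentation, isotonic regression.**

## I. Introduction

RAMP metering reduces the time spent on a freeway by making vehicles leave it earlier. Two mechanisms are usually credited: metering prevents the capacity drop at a bottleneck, and it keeps queues from blocking off-ramps [1].

Gu et al. [2] solve a metering problem based on the CTM [3] by smoothing its 'min' operators. Their primal problem, called PCTM, contains neither mechanism. It has no capacity drop, and its off-ramp flows are data that congestion cannot reduce. It is natural to ask whether metering is useful in this model at all, and if so, by how much.

Much is known about computing optimal controls. Exact convex relaxations are given in [4]–[6], and the gain from unblocking off-ramps under constant demand is analysed in [7]. In [8], a local "best-effort" controller is proved optimal under conditions that are checked a posteriori, and it is noted that no a priori bound on its suboptimality is obtained. Recently, the part of congestion that speed limits can remove was estimated by numerical optimization in [9].

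The closest work is that of So and Daganzo [10], [11]. They showed that an unmanaged evacuation route can discharge inefficiently, and that priority for upstream traffic maximizes the number evacuated at all times. The effect of priorities on the stability of a single merge is studied in [12]. The inefficiency of [10] is also present in PCTM. A ramp blocks an upstream bottleneck, which cannot make up the lost time later.

These studies compute an optimal control, certify a given control, or exhibit an inefficiency. To our knowledge, none determines how large the inefficiency can be. Under the assumptions in the abstract, stated precisely as (H1) and (H2) below, and up to the additive constant, our contributions are as follows:

(i) Under (H1) or (H2), an unmetered freeway achieves 1/2 of the optimal output at all times, and $1-1/e$ without off-ramps. Both factors are sharp. The second bound also covers the controller of [8] for trapezoidal fundamental diagrams.

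(ii) Under (H1) and without off-ramps, the relative loss of a freeway with successive bottleneck capacities $\kappa_1<\dots<\kappa_m$ is at most
$$\max_{a\le b}\ \frac{\kappa_a}{\kappa_b}\sum_{\ell=a+1}^{b}\Big(1-\frac{\kappa_{\ell-1}}{\kappa_\ell}\Big).$$
This is the exact worst case for every freeway with enough ramp capacity.

(iii) In the setting of (ii), widening by the factor $1+\sum_{\ell=2}^m(1-\kappa_{\ell-1}/\kappa_\ell)$ replaces optimal metering. With enough ramp capacity, every smaller factor leaves an unbounded ratio of delays.

The proofs borrow several ideas. Moving time coordinates and backward paths come from kinematic wave theory [13], [14]. Exponential weights come from online matching [15], reciprocal weights from auction analysis [16], and comparisons with extra capacity from selfish routing [17]. The constant $e/(e-1)$ also occurs for selfish route choice over time [18], whereas there is no route choice here. The main difficulty in our setting is that the weight of a cell must not change while the cell lies behind an active bottleneck. We meet this requirement by isotonic regression.

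Section II formulates the problem. Section III proves the bounds, and Section IV constructs worst-case demands. Section V evaluates the formulas, and Section VI concludes. The auxiliary lemmas are in the Appendix.

## II. Optimization Problem

### A. Primal Cell Transmission Model

We measure states in vehicles and flows in vehicles per step. Table I relates our notation to that of [2]. An *entrance* is an on-ramp or the mainline origin, and $j\to i$ means that entrance $j$ feeds cell $i\in\{1,\dots,I\}$.

TABLE I. VARIABLES AND PARAMETERS

| Symbol | Meaning |
|---|---|
| $n_{i,t}=\rho_{i,t}\Delta x_i$ | vehicles in cell $i$ |
| $K_i=\rho_{max,i}\Delta x_i$, $C_i$ | storage and capacity of cell $i$ |
| $\alpha_i=v_i\Delta t/\Delta x_i$, $\beta_i=w_i\Delta t/\Delta x_i$ | normalized wave speeds |
| $n_i^c=C_i/\alpha_i$ | critical occupancy |
| $f_{i,t}$, $s_{i,t}\ge0$ | mainline flow, prescribed off-ramp flow |
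| $d_{j,t}\ge0$, $q_{j,t}$ | demand and queue at entrance $j$ |
| $r_{j,t}$, $\bar r_j$ | release at entrance $j$ and its upper limit |

Throughout, $0<\alpha_i,\beta_i\le1$, $C_i>0$ and $C_i/\alpha_i+C_i/\beta_i\le K_i$. The last condition says that the fundamental diagram attains its capacity. Put $c_i=\min\{C_i,C_{i+1}\}$ and $c_I=C_I$. A *trajectory* of the freeway $F$ is a solution of

$$n_{i,t+1}=n_{i,t}+f_{i-1,t}-f_{i,t}+\sum_{j\to i}r_{j,t}-s_{i,t},\tag{1}$$
$$q_{j,t+1}=q_{j,t}+d_{j,t}-r_{j,t},\tag{2}$$
$$f_{i,t}=\min\{\alpha_in_{i,t},\ c_i,\ \beta_{i+1}(K_{i+1}-n_{i+1,t})\},\tag{3}$$
$$0\le n_{i,t}\le K_i,\qquad q_{j,t}\ge0,\qquad 0\le r_{j,t}\le\bar r_j.\tag{4}$$

Here $f_{0,t}=0$, and the last term of (3) is omitted for $i=I$. The *output*, total time spent and total delay over $T$ steps are

$$E(T)=\sum_{t=1}^T\Big(f_{I,t}+\sum_is_{i,t}\Big),\qquad \mathrm{TTS}=\sum_{t=1}^T\Big(\sum_in_{i,t}+\sum_jq_{j,t}\Big),$$
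$$D=\mathrm{TTS}-\sum_{t=1}^T\sum_i f_{i,t}/\alpha_i .$$

Problem PCTM minimizes $D$ over the trajectories that respect given queue limits and do not meter the origin.

### B. Trajectories to Be Compared

A *relaxed trajectory* satisfies (1), (2), (4) and $f_{i,t}\le\min\{n_{i,t},c_i\}$. This class contains the feasible points of PCTM, of its linear relaxation and of the smoothed problem of [2]. It also allows speed limits and perfect foresight. A star marks the quantities of a relaxed trajectory.

Entrance $j\to i$ is *held* at step $t$ if $r_{j,t}<\min\{\bar r_j,\,q_{j,t}+d_{j,t}\}$. A trajectory is *unmetered* if this happens only when $n_{i,t+1}=K_i$. It is *permissive* if this happens only when $n_{i,t+1}\ge n_i^c$. Unmetered trajectories are permissive. So are those of the best-effort controller [8], which tracks the critical occupancy.

Call $j\to i$ *wide* if $\bar r_j\ge n_i^c$. The origin has no rate limit in [2], so it may be taken to be wide. Our bounds require one of two hypotheses on the permissive trajectory.

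**(H1)** Every entrance is wide or is never held.

**(H2)** $\alpha_i=1$ for all $i$.

For an unmetered trajectory, (H1) follows from the customary assumption that congestion does not extend onto the on-ramps [4], [6]. In particular, it holds whenever leaving all ramps fully open is feasible for PCTM. Hypothesis (H2) is the original discretization of [3].

For $\sigma\ge1$, the *widened freeway* $F_\sigma$ has all $C_i$, $K_i$ and $\bar r_j$ multiplied by $\sigma$. We compare a permissive trajectory of $F_\sigma$ with a relaxed trajectory of $F$ having the same initial state and the same $d$ and $s$. The case $\sigma=1$ measures the gain from control alone. Parameters refer to $F$ unless stated otherwise. The additive constant is
$$Z=\sum_iz_i,\qquad z_i=\sigma C_i(1/\alpha_i-1).\tag{5}$$
It is independent of the horizon, the demands and the storages, and it vanishes under (H2).

## III. Performance Bounds

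### A. Queue Network

The cells and entrances are the nodes of a tree directed towards cell $I$. Let $k^+$ be the successor of node $k$, and let $h_k$ be the number of arcs from $k$ to $I$. For $\theta=0,\dots,T$, we observe node $k$ at time $t=\theta-h_k$. Its backlog $x_k(\theta)$, outflow $\phi_k(\theta)$, arrivals $u_k(\theta)$ and off-ramp flow $s_k(\theta)$ are zero if $t\le0$. Otherwise, with $s_{i,0}=0$,

$$(x_i,\phi_i,u_i,s_i)=\big(n_{i,t}-f_{i,t},\ f_{i,t},\ n_{i,1}\mathbf 1_{t=1},\ s_{i,t-1}\big),$$
$$(x_j,\phi_j,u_j,s_j)=\big(q_{j,t+1},\ r_{j,t},\ d_{j,t}+q_{j,1}\mathbf 1_{t=1},\ 0\big).$$

For entrances, put $c_j=\bar r_j$ and $z_j=0$. By (1) and (2), both trajectories satisfy
$$x_k(\theta)-x_k(\theta-1)=u_k(\theta)-s_k(\theta)+\sum_{l:\,l^+=k}\phi_l(\theta)-\phi_k(\theta).\tag{6}$$
Moreover, $x,x^*\ge0$, $0\le\phi\le\sigma c$ and $\phi^*\le c$.

Let $\langle\cdot\rangle$ denote summation over all nodes and over $\theta=1,\dots,T$, and put $X=\sum_kx_k(T)$. By (6), $E(T)-\langle u\rangle+X$ is the off-ramp flow not counted in $\langle s\rangle$. This amount is nonnegative and is the same for both trajectories. Writing $E=E(T)$, we obtain
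$$E\ge\langle u\rangle-X,\qquad E^*-E=X-X^*.\tag{7}$$

Under (H1), we absorb the entrances into their cells by Lemma 1, so that the tree becomes a path. Under either hypothesis, Lemma 2 gives sets $W(1),\dots,W(T+1)$ of nodes lying behind an active bottleneck. Each set contains all nodes upstream of its members, and $W(T+1)$ contains every node.

Let $\chi_k(\theta)$ be the indicator of $k\in W(\theta)$. For any array $\omega$, write $\nabla\omega_k=\omega_k-\omega_{k^+}$, with $\omega_{I^+}=0$. Put $G=\langle c\nabla\chi\rangle$.

Weights $\pi_k(\theta)\in[0,1]$ are *admissible* if $\nabla\pi\ge0$, each $\pi_k$ is nondecreasing in $\theta$ with $\pi_k(T+1)=1$, and
$$\pi_k(\theta+1)=\pi_k(\theta)\quad\text{whenever }k\in W(\theta).\tag{8}$$

Lemma 3 proves three estimates. First,
$$\sigma G\le E+Z.\tag{9}$$
Second, if $\pi$ is admissible and $\pi_k(\theta+1)>\pi_k(\theta)$ only when $k\in W(\theta+1)$, then
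$$E^*-E\le Z+\langle c\nabla\pi\rangle.\tag{10}$$
Third, if $s=0$ and $\pi$ is admissible, then
$$E^*-E\le Z+\langle c\nabla\pi\rangle-\sigma\langle c\,\pi\nabla\chi\rangle.\tag{11}$$
For $s=0$, admissible $\pi$ and $\mu\ge0$, estimates (9) and (11) give
$$\langle c\nabla\pi\rangle\le\sigma\langle c(\pi+\mu)\nabla\chi\rangle\ \Longrightarrow\ E^*\le(1+\mu)(E+Z).\tag{12}$$

### B. Bounds for All Freeways

***Theorem 1:*** *Consider a permissive trajectory of $F_\sigma$ satisfying (H1) or (H2), and any relaxed trajectory of $F$ with the same data. For every $T$,*
$$E(T)\ge\frac{\sigma}{1+\sigma}\,E^*(T)-Z.\tag{13}$$
*If $s=0$, then*
$$E(T)\ge(1-e^{-\sigma})\,E^*(T)-Z.\tag{14}$$

*Proof:* For each node $k$, let $\tau_k$ be the isotonic regression of $\chi_k(1),\dots,\chi_k(T+1)$, as defined before Lemma 4. By Lemma 4(a) and (c), $\tau$ is admissible and satisfies the condition for (10). Lemma 4(b) with $h=1$ gives $\langle c\nabla\tau\rangle=G$. Hence (9) and (10) yield $E^*\le(1+1/\sigma)(E+Z)$, which is (13).

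Now let $s=0$. Put $\mu=1/(e^\sigma-1)$ and $g(y)=\mu(e^{\sigma y}-1)$. The function $g$ is increasing and convex, with $g(0)=0$, $g(1)=1$ and $g'=\sigma(g+\mu)$. Thus $\pi=g(\tau)$ is admissible. For each $k$,
$$\begin{aligned}\sum_{\theta=1}^T\nabla\pi_k&\le\sum_{\theta=1}^T g'(\tau_k)(\tau_k-\tau_{k^+})\\&\le\sum_{\theta=1}^T g'(\tau_k)(\chi_k-\chi_{k^+})=\sigma\sum_{\theta=1}^T(\pi_k+\mu)\nabla\chi_k .\end{aligned}$$
The first inequality is convexity. The second is Lemma 4(b) with $h=g'(\tau_k)$, used as an equality for $k$ and as an inequality for $k^+$. Multiplying by $c_k$, summing over $k$ and applying (12) proves (14). ∎

### C. Bound for a Given Freeway

Let $\bar C_i=\min_{k\ge i}C_k$, and let $\kappa_1<\dots<\kappa_m$ be its distinct values. The cells with $\bar C_i=\kappa_\ell$ form *section* $\ell$, and its last cell is denoted by $i_\ell$. Then $c_i\ge\bar C_i$ for all $i$, and $c_{i_\ell}=\kappa_\ell$. For $a\le b$, define
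$$H_{ab}=\sum_{\ell=a+1}^b\Big(1-\frac{\kappa_{\ell-1}}{\kappa_\ell}\Big),\qquad\lambda_{ab}=\frac{\kappa_a}{\kappa_b}(1+H_{ab}-\sigma),$$
$$\Lambda_\sigma=\max\Big\{0,\ \max_{a\le b}\lambda_{ab}\Big\}.\tag{15}$$
Since $H_{ab}\le\ln(\kappa_b/\kappa_a)$, we have $\Lambda_\sigma\le\max_{y>0}y(1-\sigma-\ln y)=e^{-\sigma}$.

***Theorem 2:*** *In Theorem 1, suppose that $s=0$ and (H1) holds. Then, for every $T$,*
$$E(T)\ge(1-\Lambda_\sigma)\,E^*(T)-Z.\tag{16}$$

*Proof:* Write $\Lambda=\Lambda_\sigma$. The tree is a path, so $W(\theta)=\{1,\dots,p(\theta)\}$ for some $p(\theta)\ge0$. With $\bar C_0=0$, define
$$y(\theta)=\min_{\theta\le\theta'\le T+1}\bar C_{p(\theta')},\qquad \pi_i(\theta)=\frac{\big(\min\{1,y(\theta)/\bar C_i\}-\Lambda\big)_+}{1-\Lambda}.$$
These weights are nonincreasing in $i$, nondecreasing in $\theta$, and equal to one at $T+1$. If $y(\theta)<y(\theta+1)$, then $y(\theta)=\bar C_{p(\theta)}$, so $\pi_i(\theta)=1$ for all $i\in W(\theta)$. Hence (8) holds and $\pi$ is admissible.

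Fix $\theta$ with $y(\theta)>0$, say $y(\theta)=\kappa_a$. Let $b\ge a$ be the largest index with $\kappa_a/\kappa_b\ge\Lambda$. The weights are constant on each section, so summation by parts and (15) give
$$\begin{aligned}(1-\Lambda)\sum_ic_i\nabla\pi_i&=(1-\Lambda)\kappa_a+\sum_{\ell=a+1}^b(\kappa_\ell-\kappa_{\ell-1})\Big(\frac{\kappa_a}{\kappa_\ell}-\Lambda\Big)\\&=\kappa_a(1+H_{ab})-\Lambda\kappa_b\ \le\ \sigma\kappa_a.\end{aligned}$$
For $p=p(\theta)$ we have $\bar C_p\ge\kappa_a$, and therefore
$$c_p\big((1-\Lambda)\pi_p+\Lambda\big)\ge c_p\kappa_a/\bar C_p\ge\kappa_a.$$
With $\mu=\Lambda/(1-\Lambda)$, these two estimates show that
$$\sum_ic_i\nabla\pi_i\le\sigma\sum_ic_i(\pi_i+\mu)\nabla\chi_i.$$
This also holds when $y(\theta)=0$, because the left side then vanishes. Summing over $\theta$ and applying (12) completes the proof. ∎

## IV. Worst-Case Demands

### A. A Given Freeway

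The worst demands consist of bursts that block one bottleneck for a large part of the time. A meter can spread the same bursts over the spare capacity downstream.

***Theorem 3:*** *Let $s=0$, $a<b$ and $H_{ab}<\sigma$. Suppose that section $a$ has a wide entrance and that, for $a<\ell\le b$, the limits $\bar r_j$ in section $\ell$ sum to at least $\kappa_\ell$. For every $\delta>0$, there are periodic demands, an unmetered trajectory of $F_\sigma$ satisfying (H1), and a trajectory of $F$ with bounded queues, both starting empty, such that*
$$\limsup_{T\to\infty}\frac{E(T)}{E^*(T)}\le1-\lambda_{ab}+\delta.$$
*If $\Lambda_\sigma>0$, then $\Lambda_\sigma=\lambda_{ab}$ for some $a<b$ with $H_{ab}<\sigma$. In particular, $\Lambda_\sigma$ cannot be replaced in (16) by a smaller nonnegative number for any freeway with a wide entrance in every section.*

*Proof:* Choose a large period $P$. Each period consists of phases $\ell=a+1,\dots,b$, in this order, of lengths
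$$L_\ell=\big\lfloor(1-\kappa_{\ell-1}/\kappa_\ell)P/\sigma\big\rfloor,$$
followed by a rest of length at least $(1-H_{ab}/\sigma)P$.

One wide entrance of section $a$ has constant demand $\kappa_a$. For the entrances of section $\ell$, choose $\gamma_j\in[0,\bar r_j]$ with sum $\kappa_\ell$, and give them demands $\sigma\gamma_j$ during phase $\ell$. All other demands are zero. Below, $O(1)$ is independent of $P$ and of $K_1$.

*1) Metered trajectory:* The wide entrance releases its demand at once. Entrance $j$ of section $\ell$ releases nothing in the first period, and $\sigma\gamma_jL_\ell/P\le\bar r_j$ per step afterwards. The queues are nonnegative and bounded.

After the first period, the total release into cells $1,\dots,i$ is a constant $g_i\le\bar C_i$. For these releases, $n_i=g_i/\alpha_i\le n_i^c$ is an equilibrium. By Lemma 5(a), the state stays below it. The long-run output per period therefore equals the demand per period, which is $P\kappa_b-O(1)$.

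*2) Unmetered trajectory:* We apply Lemma 5 to $F_\sigma$. Suppose that a period starts with no cell beyond $i_a$ above its critical occupancy. For each $\ell$, apply Lemma 5(b) with $p=i_{\ell-1}$, from the start of the period to the end of phase $\ell$. It shows that the burst in section $\ell$ enters without being held. For large $P$, Lemma 5(c) with $p=i_a$ restores the starting condition during the rest. Thus only the wide entrance of section $a$ can be held, and (H1) holds.

Count the vehicles entering the set of cells beyond $i_a$. During phase $\ell$, they enter at or upstream of $i_\ell$, so there are at most $\sigma\kappa_\ell L_\ell+\sigma\sum_{i>i_a}K_i$ of them. During the rest, at most $\sigma\kappa_a$ enter per step. The count per period is at most
$$P\big[\kappa_b-\kappa_a+\kappa_a(\sigma-H_{ab})\big]+O(1)=P\kappa_b(1-\lambda_{ab})+O(1).$$
The cumulative count bounds the output. Taking $P$ large proves the first assertion.

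*3) Choice of the pair:* Let $\Lambda_\sigma>0$, and take a maximizing pair with $a$ as large as possible. Since $\lambda_{aa}=1-\sigma\le0$, we have $a<b$. Then
$$0<\kappa_b(\lambda_{ab}-\lambda_{a+1,b})=(\kappa_{a+1}-\kappa_a)(\sigma-H_{ab}),$$
so $H_{ab}<\sigma$. Finally, a wide entrance in section $\ell$ has $\bar r_j\ge\kappa_\ell$. ∎

***Corollary 1:*** *Let $s=0$ and put $\sigma_0=1+H_{1m}\le1+\ln(C_I/\min_iC_i)$.*

*(a) If $\sigma\ge\sigma_0$, every permissive trajectory of $F_\sigma$ satisfying (H1) has $E(T)\ge E^*(T)-Z$ and $\mathrm{TTS}\le\mathrm{TTS}^*+ZT$.*

*(b) If $1\le\sigma<\sigma_0$ and every section has a wide entrance, there are periodic demands for which an unmetered trajectory of $F_\sigma$ has delay $\Omega(T^2)$, while a metered trajectory of $F$ has delay $O(T)$.*

*(c) If $C_I=\min_iC_i$, a permissive trajectory of $F$ satisfying both (H1) and (H2) minimizes TTS among all relaxed trajectories. It also minimizes $D$ if all its cells and queues are empty at time $T+1$.*

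*Proof:* By (15), $\Lambda_\sigma=0$ exactly when $\sigma\ge\sigma_0$. The number of vehicles present at time $t$ is a quantity fixed by the data minus $E(t-1)$. Hence (a) follows from Theorem 2.

For (b), use Theorem 3 with $\delta<\Lambda_\sigma$. The number of vehicles present grows linearly in the unmetered trajectory and is bounded in the metered one. The terms $f_{i,t}/\alpha_i$ are bounded in both.

In (c), $\sigma_0=1$ and $Z=0$, so (a) gives the first claim. A trajectory that ends empty also maximizes every $\sum_tf_{i,t}$, by conservation. This gives the second claim. ∎

Part (c) is the CTM form of the familiar observation that metering cannot help at a single bottleneck of fixed capacity.

### B. The Universal Constants

***Theorem 4:*** *For every $\sigma\ge1$, the factors in (13) and (14) cannot be increased. This remains true if (H2) holds, the permissive trajectory never holds an entrance, and the competing trajectory obeys (3) and does not meter the origin.*

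*Proof:* For (14), take $m$ cells with $C_i=e^{\sigma(i-1)/(m-1)}$, $\alpha_i=\beta_i=1$, $K_i=2C_i$ and a wide entrance in each cell. The entrance of cell 1 is the origin. Then $H_{1m}<\sigma$, and $H_{1m}\to\sigma$ as $m\to\infty$, so $\lambda_{1m}\to e^{-\sigma}$. Apply Theorem 3 with $(a,b)=(1,m)$. Its estimates do not depend on $K_1$. After fixing a large $T$, we may therefore enlarge $K_1$ until the origin is never held.

For (13), take $m$ cells with $C_i=\alpha_i=\beta_i=1$, each with one entrance of limit $\sigma$. Let $T=m+mL$, $K_1=\sigma T+2$, and $K_i=2$ for $i\ge2$. The freeway starts empty, and the origin has constant demand $\sigma$. After $m$ steps come phases $k=m,m-1,\dots,1$ of $L$ steps each. In all steps of phase $k$ except the first, the on-ramp of cell $k$ has demand $\sigma$ if $k\ge2$, and $s_{k+1,t}=\sigma$ if $k<m$.

On $F$, let the origin release its demand, and let the on-ramp of cell $k$ release $s_{k,t}$. This is feasible because its demand arrived one phase earlier. The ramp flows cancel in (1), and $f_{m,t}=1$ for $t>m$. Hence
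$$E^*(T)=mL+\sigma(m-1)(L-1).$$

On $F_\sigma$, release all demands at once. We check (4), counting in units of $\sigma$ so that all states are integers. Suppose that, at the start of phase $k$, cells $1,\dots,k$ are nonempty and each cell beyond $k+1$ holds at most one unit. This is true for $k=m$.

Both properties persist during the phase. A cell $i\le k$ holding one unit receives one, and a cell beyond $k+1$ sends all that it holds. After the first step, cell $k+1$, if it exists, holds at most one unit. From then on $f_k=1$, which supplies the off-ramp and leaves cell $k+1$ empty. If $k\ge2$, the state of cell $k$ changes from $n_k$ to $n_k+f_{k-1}\le2$. Thus (4) holds, and the supposition is true at the start of phase $k-1$.

Every unit that leaves during phase $k$ either passes out of cell $k$ in that phase or was already downstream of it. Hence $E(T)\le\sigma m(L+2m)$. Letting $L\to\infty$ and then $m\to\infty$, the resulting bound on $E/E^*$ tends to $\sigma/(1+\sigma)$. ∎

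For $\sigma=1$ and sufficiently large queue limits, all trajectories in this proof are feasible for Problem PCTM itself.

## V. Numerical Examples

The values below come from (5) and (15), and no simulation is involved. In Table II, capacity is proportional to the number of lanes and there are no off-ramps.

TABLE II. WORST-CASE LOSS AND EQUIVALENT WIDENING

| Lanes at successive bottlenecks | Loss $\Lambda_1$ | Widening $\sigma_0$ |
|---|---|---|
| 3 | 0 | 1 |
| 3, 4 | 3/16 | 5/4 |
| 2, 3 | 2/9 | 4/3 |
| 2, 3, 4 | 7/24 | 19/12 |
| 2, 3, 4, 5 | 47/150 | 107/60 |

We next consider the two freeways of [2]. Their tabulated parameters satisfy $C_i/\alpha_i+C_i/\beta_i\le K_i$ to within about 0.1%, and we ignore this discrepancy.

### A. Example 1

The Kwinana Freeway has off-ramps, so (13) applies under (H1). Here $\alpha_i=5/6$ for $i\le24$ and $\alpha_i=2/3$ otherwise, which gives $Z\approx157$ vehicles. This is less than 1% of the 24,000 vehicles that its three-lane cells can carry in the four hours studied.

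### B. Example 2

The Chongqing freeway narrows from four lanes to three, and no off-ramp is listed. It has a single section, so $\Lambda_1=0$. Its ramp limits sum to 1.55 veh/s, which is below the least capacity of 2.19 veh/s. Suppose that the initial state is uncongested and that the on-ramps lie downstream of the first cell. Lemma 5(b) with $p=1$ then shows that (H1) holds with open ramps for all demands.

Consequently, no control can ever be more than $Z$ vehicles ahead of open ramps. If $\Delta x_i=v_i\Delta t$, open ramps minimize the total time spent exactly. A delay reduction of about 52% over no control is reported for this freeway in [2], with data from a microscopic simulation and without listing the cell lengths. Against an open-ramp baseline computed from the CTM itself, any saving in total time spent must come from the discretization term $Z$.

## VI. Conclusion

Under (H1) or (H2), and up to a discretization constant, control can multiply the output of the primal CTM by at most 2, and by at most $e/(e-1)$ without off-ramps. Both factors are sharp. Without off-ramps, under (H1) and with enough ramp capacity, the worst case of each freeway and its equivalent widening are explicit functions of its bottleneck capacities.

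Two cases remain open. We have no bound when (H1) and (H2) both fail. When the ramp limits are too small for Theorem 3, formula (15) is proved only as an upper bound on the loss. The results do not cover capacity drop or off-ramps governed by split ratios.

## Appendix

Call node $k$ *saturated* at $\theta$ if
$$\phi_k+s_k\ge\sigma c_k+(z_k-x_k)_+,\tag{17}$$
and *busy* if it is saturated or $x_k>z_k$. If $s=0$, a saturated node has $\phi_k=\sigma c_k$ and $x_k\ge z_k$.

***Lemma 1:*** *In a permissive trajectory of $F_\sigma$, every busy node is saturated or has a successor that is busy at the same $\theta$. Under (H1), the entrances can be absorbed into their cells while preserving this property, relations (6) and (7), and $u,x,x^*\ge0$.*

*Proof:* For the first assertion, we may take $\sigma=1$, since $F_\sigma$ is itself a freeway. Observe that
$$n_{i,t+1}+s_{i,t}\ge n_i^c\ \Longrightarrow\ \text{cell }i\text{ is busy at }\theta=t+1+h_i.\tag{18}$$
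Indeed, if $x_i\le z_i$, then $\phi_i+s_i-(z_i-x_i)=n_{i,t+1}+s_{i,t}-z_i\ge C_i\ge c_i$.

Let $k$ be busy but not saturated, so that $x_k>z_k$ and $\phi_k<c_k$. If $k$ is an entrance, it is held, and (18) applies to the cell that it feeds.

If $k$ is a cell, then $f_{k,t}\ne\alpha_kn_{k,t}$, since equality would give $x_k=(1/\alpha_k-1)f_{k,t}\le z_k$. So $k<I$, and the last term of (3) is active. With the parameters of cell $k+1$ and $n=n_{k+1,t}$, we have $f_{k,t}=\beta(K-n)<C$. Thus $n>\nu:=K-C/\beta\ge n^c$. Since $\beta\le1$,
$$n_{k+1,t+1}+s_{k+1,t}\ge n+\beta(K-n)-C\ge\nu+\beta(K-\nu)-C=\nu.$$
By (18), cell $k+1$ is busy.

Now assume (H1). For a wide entrance $j\to i$, add $u_j$, $x_j$ and $x_j^*$ to $u_i$, $x_i$ and $x_i^*$, and delete $j$. If $x_j>0$, the entrance is held or releases at least the critical occupancy, so cell $i$ was already busy by (18). The set of busy cells is therefore unchanged, and saturated cells stay saturated.

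Any other entrance $j\to i$ is never held. Hence
$$q_{j,t+1}=(q_{j,t}+d_{j,t}-\sigma\bar r_j)_+,\qquad q^*_{j,t+1}\ge(q^*_{j,t}+d_{j,t}-\bar r_j)_+,$$
and $x_j^*\ge x_j$ by induction. Add $\phi_j$ to $u_i$, add $x_j^*-x_j$ to $x_i^*$, and delete $j$.

Both operations preserve (6) for the two trajectories. They also leave $\langle u\rangle-X$ and $X-X^*$ unchanged. ∎

An *outlet* of a set of nodes is a member that has no successor in the set.

***Lemma 2:*** *Under (H1) or (H2), there are sets $W(\theta)$, each containing all nodes upstream of its members, such that $W(T+1)$ contains every node and, for $1\le\theta\le T$:*

*(a) every outlet of $W(\theta)$ is saturated at $\theta$;*

*(b) $x_k(\theta)\le z_k$ for $k\in W(\theta+1)\setminus W(\theta)$;*

*(c) $x_k(\theta)\ge z_k$ for every $k\in W(\theta)\setminus W(\theta+1)$ that is not an outlet of $W(\theta)$.*

*Proof:* We proceed backward in $\theta$. From each $k\in W(\theta+1)$ with $x_k(\theta)>z_k$, walk downstream to the first saturated node, which may be $k$ itself. By Lemma 1 this node exists, and all earlier nodes of the walk have $x>z$. Let $W(\theta)$ consist of the end nodes and all nodes upstream of them. Then (a) and (b) hold.

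Under (H2), $z=0$ and (c) is trivial. Under (H1), the tree is a path. A node as in (c) then lies downstream of $W(\theta+1)$ and strictly upstream of the outlet of $W(\theta)$. A walk ending at that outlet passed through it, which proves (c). ∎

***Lemma 3:*** *Estimates (9)–(11) hold.*

*Proof:* Let $\omega_k(\theta)\ge0$ with $\omega_k(T+1)=1$, and write $\Delta\omega(\theta)=\omega(\theta+1)-\omega(\theta)$. Multiplying (6) by $\omega$ and summing by parts gives
$$X=\langle\omega(u-s)-\phi\nabla\omega+x\Delta\omega\rangle.$$
Since $\langle z\Delta\omega\rangle\le Z$, it follows that
$$X-Z\le\langle\omega(u-s)-\phi\nabla\omega+(x-z)\Delta\omega\rangle.\tag{19}$$
For the relaxed trajectory and admissible $\pi$, the same identity gives
$$X^*\ge\langle\pi(u-s)\rangle-\langle c\nabla\pi\rangle.\tag{20}$$

*1) Take $\omega=\chi$.* At an outlet, $\nabla\chi=1$ and $(x-z)\Delta\chi\le(z-x)_+$. By (17), the summand in (19) is then at most $u-\sigma c$. At every other node, $\nabla\chi=0$ and $(x-z)\Delta\chi\le0$ by Lemma 2, so the summand is at most $u$. Thus $X-Z\le\langle u\rangle-\sigma G$, and (7) gives (9).

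*2) Take $\omega=\pi$,* with $\pi$ as required for (10). If $\Delta\pi_k(\theta)>0$, then $k\in W(\theta+1)\setminus W(\theta)$, so $x_k\le z_k$. Hence $X-Z\le\langle\pi(u-s)\rangle$. Together with (20) and (7), this gives (10).

*3) Let $s=0$ and take $\omega=\pi\chi$.* We claim that $(x-z)\Delta\omega\le0$. If $\Delta\chi=0$, then $\Delta\omega=0$ by (8). If $\Delta\chi=1$, then $\Delta\omega\ge0$ and $x\le z$. If $\Delta\chi=-1$, then $\Delta\omega\le0$, and $x\ge z$ by Lemma 2(a) and (c). This proves the claim.

Moreover, $\omega\le\pi$, $\nabla\omega\ge\pi\nabla\chi$, and $\phi=\sigma c$ at outlets. Hence
$$X-Z\le\langle\pi u\rangle-\sigma\langle c\,\pi\nabla\chi\rangle.$$
Together with (20) and (7), this gives (11). ∎

Let $\chi(1),\dots,\chi(T+1)$ be a 0–1 sequence with $\chi(T+1)=1$. Let $S$ be its sequence of partial sums, with $S(0)=0$, and let $\check S$ be the greatest convex minorant of $S$. The *isotonic regression* of $\chi$ is $\tau(\theta)=\check S(\theta)-\check S(\theta-1)$. It satisfies the classical formula [19, Ch. 1]
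$$\tau(\theta)=\max_{1\le p\le\theta}\ \min_{\theta\le p'\le T+1}\frac{\chi(p)+\dots+\chi(p')}{p'-p+1}.\tag{21}$$

***Lemma 4:*** *(a) $\tau$ is nondecreasing, takes values in $[0,1]$, and has $\tau(T+1)=1$. If $\tau(\theta)<\tau(\theta+1)$, then $\chi(\theta)=0$ and $\chi(\theta+1)=1$.*

*(b) For every nondecreasing sequence $h$, $\sum_{\theta=1}^Th\chi\le\sum_{\theta=1}^Th\tau$. Equality holds if $h$ is a function of $\tau$.*

*(c) The map $\chi\mapsto\tau$ is order preserving.*

*Proof:* Formula (21) gives (c), the range of $\tau$, and $\tau(T+1)=1$. Convexity of $\check S$ makes $\tau$ nondecreasing. The gap $S-\check S$ is nonnegative. It vanishes at $0$, at $T+1$, and wherever the slope increases. At a point of increase we therefore have $\chi(\theta)\le\tau(\theta)<\tau(\theta+1)\le\chi(\theta+1)$, which proves (a). Finally,
$$\sum_{\theta=1}^{T+1}h(\chi-\tau)=-\sum_{\theta=1}^T\big(h(\theta+1)-h(\theta)\big)\big(S(\theta)-\check S(\theta)\big).$$
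The last term on the left is zero. The right side is nonpositive, and it vanishes if $h$ changes only where $\tau$ does. This proves (b). ∎

The last lemma concerns an arbitrary freeway. Part (a) is the standard monotonicity of the CTM; see [7].

***Lemma 5:*** *Let $s=0$.*

*(a) The update defined by (1) and (3) is nondecreasing in the state and in the releases.*

*(b) Fix a cell $p$. Suppose that each cell $i>p$ receives at most $\gamma_i$ per step from its entrances, where $g_i=\sum_{p<k\le i}\gamma_k\le\bar C_i$. Then the update preserves the system of inequalities*
$$n_i\le K_i-g_{i-1}/\beta_i\qquad(i>p).$$
*These inequalities hold if $n_i\le n_i^c$ for all $i>p$.*

*(c) Let $p<I$ be the last cell of a section, and let the entrances beyond $p$ release nothing. Then $n_i\le n_i^c$ for all $i>p$ from some step on. This step can be bounded in terms of $c_p$ and the parameters of the cells beyond $p$.*

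*Proof:* (a) Only the dependence of $n_i+f_{i-1}-f_i$ on $n_i$ needs checking. Below $n_i^c$, the flow $f_{i-1}$ does not depend on $n_i$, and the slope is at least $1-\alpha_i\ge0$. Above $n_i^c$, the flow $f_i$ does not depend on $n_i$, and the slope is at least $1-\beta_i\ge0$.

(b) The inequalities and $c_i\ge g_i$ imply $f_i\ge\min\{\alpha_in_i,g_i\}$. If $\alpha_in_i\ge g_i$, the next state is at most
$$n_i+\beta_i(K_i-n_i)-g_{i-1}\le K_i-g_{i-1}/\beta_i.$$
Otherwise it is at most
$$(1-\alpha_i)\frac{g_i}{\alpha_i}+C_i+\gamma_i\le\frac{C_i}{\alpha_i}+\frac{C_i-g_{i-1}}{\beta_i}\le K_i-\frac{g_{i-1}}{\beta_i}.$$
The final assertion follows from $g_{i-1}\le C_i$.

(c) By (a), the cells beyond $p$ are dominated by the system that starts from $n_i=K_i$ and has inflow $\min\{c_p,\beta_{p+1}(K_{p+1}-n_{p+1})\}$. Again by (a), this system decreases to an equilibrium. Its common flow $f$ satisfies $f\le c_p<c_i$ for all $i>p$.

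At this equilibrium $\alpha_In_I=f$, so $n_I<n_I^c$. The supply of cell $I$ then exceeds $f$, and the same argument gives $n_i<n_i^c$ successively for $i=I-1,\dots,p+1$. Since these inequalities are strict, they hold after finitely many steps. ∎
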